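# Radius of Robust Feasibility under Integrality Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of robust feasibility (RRF) measures how far an uncertainty set can be scaled before the robust counterpart of a problem becomes infeasible. Consider a feasible mixed-integer linear problem (MIP) whose constraints share a compact convex uncertainty set with zero in its interior. Liers, Schewe, and Thürauf proved that if the RRF of the LP relaxation is not attained, then it equals the RRF of the MIP. We give a short, self-contained proof of their full theorem. Its core is to maximize one continuous function over a hemisphere and to take one limit. No slack estimates, rounding-error constants, or convexity are needed. The argument also covers a different compact neighborhood of zero for each uncertain constraint, together with deterministic constraints that have a rational coefficient matrix.

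*Key words:* robust optimization, mixed-integer programming, radius of robust feasibility, homogenization

## 1. Introduction

A robust solution of an optimization problem must satisfy the constraints for all data in a prescribed uncertainty set; see Ben-Tal et al. (2009). If this set is too large, no such solution exists. The radius of robust feasibility (RRF) is the supremum of the factors by which the set can be scaled while a robust solution remains. This supremum need not be attained.

For continuous problems, the RRF is well studied. Goberna et al. (2014, 2015) give distance formulas for linear constraints under ball uncertainty, and Goberna et al. (2021) give bounds for conic constraints. We refer to Goberna et al. (2022) for a survey.

Integer variables were introduced by Liers et al. (2022). Their main result, Theorem 2, concerns a common compact convex uncertainty set with zero in its interior. It says that integrality can decrease the RRF only if the RRF of the LP relaxation is attained. Their proof, the only one we are aware of, rests on three lemmas. The first produces an unbounded sequence of robust solutions. The second uses convexity of the uncertainty set to show that these solutions have arbitrarily large slack at any smaller radius. The third bounds the slack that is lost by rounding.

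We avoid comparing slack at different radii. The largest scaling factor that a point tolerates is a ratio of two functions. After homogenization, this ratio depends only on a direction, and it is continuous on a closed hemisphere of directions. A maximizer off the equator is a point that attains the RRF of the relaxation. A maximizer on the equator is a limit of directions of integer points, so the two radii agree.

The ingredients are known. Rounding distant points is the idea behind the original proof. The ratio also appears in Liers et al. (2022, Section 4.1), who homogenize it by the transformation of Charnes and Cooper (1962) in order to compute the RRF of an LP. The hemisphere is the cosmic closure of $\mathbb R^n$ described in Rockafellar and Wets (1998, Chapter 3). Maximizing a normalized slack over a sphere underlies the condition number of Cheung and Cucker (2001). Our contribution is to observe that this compactification makes the estimates of the original proof unnecessary.

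The paper contains the following results:

(i) In Section 2, we prove all three parts of the theorem of Liers et al. (2022) from the definitions. A single family of instances settles the existence part and realizes every case that the theorem allows.

(ii) In Section 3, we extend the first two parts to problems with safe, i.e., deterministic, constraints. We require that these have a rational coefficient matrix and that each remaining constraint has a compact uncertainty set with zero in its interior. Neither rationality nor the interior condition can be dropped.

## 2. Comparing the RRF of a MIP with That of Its Relaxation

Let $J$ be a finite nonempty index set, let $(\bar a^j,\bar b^j)\in\mathbb R^n\times\mathbb R$ for $j\in J$, and put $X:=\mathbb Z^k\times\mathbb R^{n-k}$. The nominal problem is

$$\min_{x\in X}\{c^Tx:\ (\bar a^j)^Tx\le\bar b^j,\ j\in J\}.\tag{P}$$

Given an uncertainty set $\mathcal U\subseteq\mathbb R^n\times\mathbb R$ and a factor $\alpha\ge0$, the robust constraints are

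$$(\bar a^j+\alpha v)^Tx\le\bar b^j+\alpha w\qquad\text{for all }(v,w)\in\mathcal U,\ j\in J.\tag{R$_\alpha$}$$

**Assumption 1.** *Problem (P) is feasible, $\mathcal U$ is compact, and $0\in\operatorname{int}\mathcal U$.*

This is the setting of Liers et al. (2022, Section 2), except that we do not require $\mathcal U$ to be convex. The radii of (P) and of its LP relaxation are

$$\rho_{\mathrm{MIP}}:=\sup\{\alpha\ge0:\ (\mathrm R_\alpha)\text{ has a solution in }X\},$$

$$\rho_{\mathrm{LP}}:=\sup\{\alpha\ge0:\ (\mathrm R_\alpha)\text{ has a solution in }\mathbb R^n\}.$$

A radius is *attained* if its defining supremum is a maximum.

For $(x,t)\in\mathbb R^n\times\mathbb R$ with $(x,t)\ne0$, we define

$$s(x,t):=\min_{j\in J}\big(t\bar b^j-(\bar a^j)^Tx\big),\qquad h(x,t):=\max_{(v,w)\in\mathcal U}(v^Tx-wt),\qquad r:=\frac sh.$$

The denominator is positive because $\mathcal U$ contains $\varepsilon(x,-t)$ for small $\varepsilon>0$.

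**Proposition 1.** *Under Assumption 1, the function $r$ is continuous on $\mathbb R^{n+1}\setminus\{0\}$, and $r(\lambda x,\lambda t)=r(x,t)$ for all $\lambda>0$. Moreover,*

$$\rho_{\mathrm{MIP}}=\sup_{x\in X}r(x,1),\qquad\rho_{\mathrm{LP}}=\sup_{x\in\mathbb R^n}r(x,1),\tag{1}$$

*and each radius is attained if and only if its supremum in (1) is a maximum.*

*Proof.* Both $s$ and $h$ are extrema of compact families of linear functions. Hence they are continuous and positively homogeneous, which gives the first claim. For $\alpha\ge0$, system $(\mathrm R_\alpha)$ says that $\alpha h(x,1)\le s(x,1)$, i.e., that $\alpha\le r(x,1)$. Since (P) is feasible, $r(x,1)\ge0$ for some $x\in X$, and the remaining claims follow. $\square$

We can now state the theorem.

**Theorem 1** (Liers et al. 2022, Theorem 2). *Under Assumption 1, the following hold:*

*(i) If $\rho_{\mathrm{LP}}$ is not attained, then $\rho_{\mathrm{MIP}}=\rho_{\mathrm{LP}}$.*

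*(ii) If $\rho_{\mathrm{MIP}}$ is attained, then so is $\rho_{\mathrm{LP}}$.*

*(iii) There is an instance in which both radii are attained, and one in which $\rho_{\mathrm{LP}}$ is attained but $\rho_{\mathrm{MIP}}$ is not. In both, $\mathcal U$ can be taken convex.*

We first give the instances for Statement (iii). They belong to a family that contains Examples 2 and 3 of Liers et al. (2022) as the cases $\theta=3/2$ and $\theta=8/5$.

**Example 1.** For $\theta\in[1,3]$, let $\mathcal U=[-1,1]^3$ and consider

$$-x_1-2x_2\le\theta-1,\qquad-x_1+2x_2\le\theta+1,\qquad x\in\mathbb Z^2.$$

The origin is feasible, and

$$r(x,1)=\frac{x_1+\theta-|2x_2-1|}{|x_1|+|x_2|+1}.$$

This ratio equals $2\theta/3$ at $x=(0,\tfrac12)$ and $\theta-1$ at $x=(0,0)$. It tends to $1$ along $x=(m,0)$ as $m\to\infty$. For upper bounds, let $\lambda\in[1,2]$. Then

$$s(x,1)-\lambda h(x,1)\ \le\ \theta-\lambda-\big(|2x_2-1|+\lambda|x_2|\big)\ \le\ \begin{cases}\theta-\tfrac32\lambda,&x\in\mathbb R^2,\\ \theta-1-\lambda,&x\in\mathbb Z^2.\end{cases}$$

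Indeed, the term in parentheses is at least $\lambda(|x_2-\tfrac12|+|x_2|)\ge\lambda/2$, and it is at least $1$ for integer $x_2$.

Take $\lambda=\max\{1,2\theta/3\}$ in the first case and $\lambda=\max\{1,\theta-1\}$ in the second. This gives $r(x,1)\le\lambda$, with strict inequality if $\theta<3/2$ in the first case and if $\theta<2$ in the second. Therefore,

$$\rho_{\mathrm{LP}}=\max\{1,2\theta/3\},\quad\text{attained if and only if }\theta\ge3/2,$$

$$\rho_{\mathrm{MIP}}=\max\{1,\theta-1\},\quad\text{attained if and only if }\theta\ge2.$$

In the following proof, $\lfloor\cdot\rfloor$ is applied componentwise.

*Proof of Theorem 1.* Statement (iii) is Example 1 with $\theta=2$ and $\theta=3/2$.

For Statement (i), let $(\hat x,\hat t)$ maximize the continuous function $r$ over the compact hemisphere

$$H:=\{(x,t)\in\mathbb R^{n+1}:\ \|(x,t)\|=1,\ t\ge0\}.$$

Every point $(x,1)$ has a positive multiple in $H$, so Proposition 1 gives

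$$\rho_{\mathrm{MIP}}\le\rho_{\mathrm{LP}}\le r(\hat x,\hat t).\tag{2}$$

If $\hat t>0$, then $r(\hat x/\hat t,1)=r(\hat x,\hat t)\ge\rho_{\mathrm{LP}}$, so $\rho_{\mathrm{LP}}$ is attained. If $\hat t=0$, then the points $\lfloor m\hat x\rfloor\in\mathbb Z^n\subseteq X$, $m\in\mathbb N$, satisfy

$$\rho_{\mathrm{MIP}}\ \ge\ r\big(\lfloor m\hat x\rfloor,1\big)\ =\ r\Big(\frac{\lfloor m\hat x\rfloor}{m},\frac1m\Big)\ \longrightarrow\ r(\hat x,0)\qquad(m\to\infty),\tag{3}$$

so equality holds throughout (2). This proves Statement (i).

For Statement (ii), let $x\in X$ attain $\rho_{\mathrm{MIP}}$. If $\rho_{\mathrm{LP}}$ were not attained, then Statement (i) would give $r(x,1)=\rho_{\mathrm{MIP}}=\rho_{\mathrm{LP}}$. Thus $x$ would attain $\rho_{\mathrm{LP}}$, a contradiction. $\square$

In both cases of the proof, $\rho_{\mathrm{LP}}=\max_H r$. In particular, both radii are finite.

Each radius may be attained or not, and the two may be equal or not. Statements (i) and (ii) exclude three of these eight combinations. Table 1 shows that the other five occur.

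**Table 1** The five possible cases, as realized by Example 1

| $\theta$ | $\rho_{\mathrm{LP}}$ | attained | $\rho_{\mathrm{MIP}}$ | attained |
|---|---|---|---|---|
| $1$ | $1$ | no | $1$ | no |
| $3/2$ | $1$ | yes | $1$ | no |
| $8/5$ | $16/15$ | yes | $1$ | no |
| $2$ | $4/3$ | yes | $1$ | yes |
| $3$ | $2$ | yes | $2$ | yes |

## 3. Adding Safe Constraints and Individual Uncertainty Sets

Liers et al. (2022, Section 3) also study a model in which each constraint has its own uncertainty set, possibly of lower dimension. Their Example 5 shows that Statements (i) and (ii) can fail there. We now show that both statements remain true for a class of these problems. This section is not needed for Theorem 1.

We add safe constraints $Ax\le d$ to (P) and to $(\mathrm R_\alpha)$, and we replace $\mathcal U$ by a set $\mathcal U_j$ in the $j$th uncertain constraint. The index set $J$ is still finite and nonempty. The radii are defined as before.

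**Assumption 2.** *The nominal MIP, including $Ax\le d$, is feasible. The matrix $A$ is rational. Each $\mathcal U_j$, $j\in J$, is compact with $0\in\operatorname{int}\mathcal U_j$.*

This permits variable bounds and safe equations with rational coefficients. It does not permit safe variables, i.e., deterministic coefficients inside an uncertain constraint.

We use one standard fact: for rational $A$, the cone $\{y\in\mathbb R^n:Ay\le0\}$ is generated by finitely many integer vectors; see Schrijver (1986, Chapters 7 and 16). Rounding the multipliers of such generators is a classical device, cf. Meyer (1974).

**Theorem 2.** *Under Assumption 2, Statements (i) and (ii) of Theorem 1 hold.*

*Proof.* Let $Q:=\{x:Ax\le d\}$. Define $h_j$ as $h$, with $\mathcal U_j$ in place of $\mathcal U$, and put

$$r(x,t):=\min_{j\in J}\frac{t\bar b^j-(\bar a^j)^Tx}{h_j(x,t)}.$$

Again, $r$ is continuous away from zero and invariant under positive scaling. A point $x\in Q$ satisfies the robust constraints for $\alpha\ge0$ if and only if $\alpha\le r(x,1)$. Hence Proposition 1 holds with $Q\cap X$ and $Q$ in place of $X$ and $\mathbb R^n$.

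Let $(\hat x,\hat t)$ maximize $r$ over the nonempty compact set $\{(x,t)\in H:Ax\le td\}$. For $x\in Q$, this set contains a positive multiple of $(x,1)$, so (2) holds. If $\hat t>0$, then $\hat x/\hat t\in Q$ attains $\rho_{\mathrm{LP}}$.

If $\hat t=0$, then $A\hat x\le0$. Thus $\hat x=\sum_i\lambda_ig^i$ for finitely many $\lambda_i\ge0$ and $g^i\in\mathbb Z^n$ with $Ag^i\le0$. Fix $z\in Q\cap X$ and put

$$z^m:=z+\sum_i\lfloor m\lambda_i\rfloor g^i\ \in\ Q\cap X.$$

Since $z^m/m\to\hat x$, relation (3) holds with $z^m$ in place of $\lfloor m\hat x\rfloor$, and so $\rho_{\mathrm{MIP}}=\rho_{\mathrm{LP}}$. This proves Statement (i). Statement (ii) follows as in Theorem 1. $\square$

By Example 5 of Liers et al. (2022), the condition $0\in\operatorname{int}\mathcal U_j$ cannot be weakened to $0\in\mathcal U_j$. The rationality of $A$ cannot be omitted either.

**Example 2.** Let $X=\mathbb Z^2$. Take the safe equation $x_2=\sqrt2\,x_1$ and the uncertain constraint $-x_1\le0$ with uncertainty set $[-1,1]^3$. On the safe line,

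$$r(x,1)=\frac{x_1}{(1+\sqrt2)|x_1|+1}.$$

Hence $\rho_{\mathrm{LP}}=1/(1+\sqrt2)$, and this radius is not attained. The origin is the only integer point on the line, so $\rho_{\mathrm{MIP}}=0$, and this radius is attained. Both statements fail.

## 4. Conclusion

For a feasible MIP and a compact uncertainty set with zero in its interior, the RRF of the LP relaxation is the maximum of a continuous function on a hemisphere. A maximizer either represents a point that attains this radius or is approached by directions of integer points. This gives the theorem of Liers et al. (2022), and the same reasoning applies with rational safe constraints. With safe variables, the denominator of the ratio can vanish, and the argument does not apply. It would be useful to know which problems with safe variables still satisfy the theorem.
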